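\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{An Optimal Approximation Ratio for Monotone Submodular $b$-Matching\\ with Constant Additive Degree Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm for maximizing a normalized monotone submodular function, presented by a value oracle, over the $b$-matchings of a graph. It runs in expected polynomial time, the expected value of its output is at least $1-1/\ee$ times the optimum, and the degree of each vertex $v$ is always at most $b(v)+14$. The graph need not be bipartite or simple, and the bounds $b(v)$ are arbitrary. Lower bounds on the degrees may be imposed too, and they are met to within $4$. No algorithm with polynomially many queries has a better constant ratio with any constant degree error. Without degree error, the best published ratio for $b$-matching is $1/2-\epsilon$, and in the presence of lower bounds no constant ratio is possible under known complexity assumptions. The algorithm uses a locally dominant matching to price the vertices, and then rounds fractional solutions along random alternating walks.
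\end{abstract}

\section{Introduction}

We describe an approximation algorithm for submodular $b$-matching that attains the ratio $1-1/\ee$ while missing each degree bound by at most an absolute constant. This is the best ratio possible even for a single cardinality constraint.

In a $b$-matching each vertex $v$ is incident on at most $b(v)$ chosen edges. Ferdous, Pothen, Khan, Panyala and Halappanavar~\cite{FPKPH} showed that repeatedly choosing an edge whose marginal gain is largest in its own neighborhood gives a $1/3$-approximation for a monotone submodular objective. They used such matchings to distribute work among processors, with $b(v)$ limiting the number of messages that a processor sends. Local search improves the ratio to $1/2-\epsilon$~\cite{FNSW}, while the published hardness bound is $1-1/\ee$~\cite{Feige,NW}.

A bound on the number of messages can usually be exceeded slightly. This suggests asking how large an error in the degrees is needed to close the gap between $1/2$ and $1-1/\ee$. Rounding a fractional solution independently reaches the better ratio, but its typical error at $v$ can be of order $\sqrt{b(v)}$. Rounding along alternating paths keeps the error constant, but it ties together the choices of many edges that the objective may regard as redundant. We show that both goals can be met at once. Let $\deg_A(v)$ denote the number of edges of $A$ incident on $v$.

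\begin{theorem}\label{thm:main}
Let $G=(V,E)$ be a loopless graph, possibly with parallel edges, and let $f$ be a normalized monotone submodular function on $E$ given by a value oracle. Let $a(v)\le b(v)$ be integers such that some $A\subseteq E$ satisfies $a(v)\le\deg_A(v)\le b(v)$ for all $v$, and let $\OPT$ be the largest value of such a set. A randomized algorithm with expected polynomial running time computes $A\subseteq E$ such that
\[
\E f(A)\ge(1-1/\ee)\,\OPT,
\]
and such that, on every run, $a(v)-4\le\deg_A(v)\le b(v)+14$ for all $v\in V$.
\end{theorem}

Submodular $b$-matching is the case $a=0$, and submodular perfect $b$-matching is the case $a=b$. The proof has three parts.
\begin{itemize}
\item A locally dominant matching of degree at most ten gives each vertex a price and makes one endpoint of each edge its owner. No remaining edge gains more than the price of its owner, and the matching is worth at least five times the sum of the prices (Section~\ref{sec:prices}).
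\item A Markov chain rounds any fractional solution with degree error less than five. Its loss is a constant times the sum of the prices, however large the degrees are. The reason is that an alternating walk from any starting point can be coupled to insert edges only from one common random set, in which each vertex owns at most $4/3$ edges in expectation. The same holds for deletions (Section~\ref{sec:round}).
\item Online linear optimization chooses the fractional solutions, and the locally dominant matching pays for the loss (Section~\ref{sec:alg}).
\end{itemize}
The algorithm is sequential, and we have optimized neither its running time nor the constants $4$ and $14$. We do not determine the best ratio for $b$-matching when no error is allowed.

\section{Background}

\subsection{Submodular $b$-Matching}

Let $n=|V|$ and $m=|E|\ge1$, and let $\delta(v)$ be the set of edges incident on $v$. For a vector $x$ indexed by edges, write $x(A)=\sum_{e\in A}x_e$. A \emph{class} is the set of all edges joining a given pair of adjacent vertices. Throughout, $\lambda=1-1/\ee$.

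\begin{definition}[Marginal gain]
The marginal gain of an edge $e$ with respect to $A\subseteq E$ is $f(e\mid A)=f(A+e)-f(A)$. It is zero when $e\in A$.
\end{definition}

\begin{definition}[Monotone submodular function]
The function $f$ is monotone and submodular if $f(e\mid A)\ge f(e\mid B)\ge0$ for all $A\subseteq B\subseteq E$ and $e\in E$. It is normalized if $f(\emptyset)=0$.
\end{definition}

Adding the edges of $Y$ to $R$ one at a time shows that such a function satisfies
\begin{equation}\label{eq:sub}
f(Y)\le f(R\cup Y)\le f(R)+\sum_{e\in Y}f(e\mid R)\qquad\text{for all }R,Y\subseteq E.
\end{equation}

We compare our solution with a fractional benchmark. For a nonempty polytope $Q\subseteq[0,1]^E$, let $\OPT(Q)$ be the maximum of $\E f(Y)$ over random sets $Y\subseteq E$ whose vector of marginals $(\Pr[e\in Y])_{e\in E}$ lies in $Q$. The polytope
\[
Q_{a,b}=\{x\in[0,1]^E:\ a(v)\le x(\delta(v))\le b(v)\ \text{ for all }v\in V\}
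\]
satisfies $\OPT(Q_{a,b})\ge\OPT$. We assume that the oracle returns rational numbers of polynomial length, and that a real number with a given elementary density on $[0,1]$ can be sampled at unit cost.

\subsection{Complexity and Limits of Approximation}

A constant degree error does not move the hardness threshold.

\begin{proposition}\label{prop:hard}
Fix $C\ge0$ and $0<\epsilon\le1/\ee$. No algorithm making polynomially many value queries returns, for every instance with $a=0$, a set with degrees at most $b(v)+C$ and expected value at least $(\lambda+\epsilon)\OPT$. This holds even when $G$ is a star.
\end{proposition}

\begin{proof}
A star whose center has bound $k$ and whose leaves have bound one encodes the constraint $|A|\le k$. If $k<2C/\epsilon$, this problem can be solved by enumeration. Otherwise run the supposed algorithm, and if its output has more than $k$ edges keep a uniformly random $k$ of them. By submodularity this retains, in expectation, a fraction at least $k/(k+C)\ge1-\epsilon/2$ of the value. We would obtain the ratio $\lambda+\epsilon/2$ for a cardinality constraint, which is impossible with polynomially many queries~\cite{NW,Vondrak}.
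\end{proof}

The degree error in Theorem~\ref{thm:main} cannot be removed altogether. The case $a=b=1$ in a bipartite graph has no constant approximation ratio, assuming the projection games conjecture and $\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{ZPTIME}(2^{n^\epsilon})$~\cite[Theorem~6]{CRSVZ}.

Even for $a=0$, some error is needed to compete with the fractional benchmark. Take a $4$-cycle with $b=1$, give its two perfect matchings different colors, and let $f$ count the colors present. Every matching has value at most one. The two edges at a uniformly random vertex have value two, and their marginals lie in $Q_{0,1}$.

\section{Related Work}

Table~\ref{tab} lists the guarantees closest to ours. Greedy and locally dominant algorithms have ratio $1/3$~\cite{CCPV,FPKPH}. Local search gives $1/2-\epsilon$ for two matroids~\cite{LSV} and for $b$-matchings in general graphs~\cite{FNSW}. This is still the offline ratio quoted in recent work on streaming and dynamic submodular matching~\cite{HMMY}.

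\begin{table}[ht]
\centering\small
\begin{tabular}{|l l l l|}
\hline
Algorithm & Ratio & Constraints & Error\\
\hline
Locally dominant~\cite{FPKPH} & $1/3$ & upper bounds & none\\
Local search~\cite{FNSW} & $1/2-\epsilon$ & upper bounds & none\\
Local search~\cite{CRSVZ} & $1/2-\epsilon$ & bipartite, $a=b=1$ & $\epsilon n$ unmatched vertices\\
Continuous greedy~\cite{CCPV} with & $1-1/\ee-\epsilon$ & upper bounds & unbounded; standard\\
\quad independent rounding & & & \quad deviation up to $\sqrt{b(v)}$\\
This paper & $1-1/\ee$ & upper and lower bounds & between $-4$ and $+14$\\
\hline
\end{tabular}
\caption{Algorithms for monotone submodular objectives under degree constraints.}
\label{tab}
\end{table}

Feldman and Kuhnle~\cite{FK} study submodular maximization when constraints may be violated by a multiplicative factor. Chekuri, Rohwedder, Singer, Vondr\'ak and Zenklusen~\cite{CRSVZ} relax the cardinality of a perfect matching or a common matroid base. Contention resolution~\cite{CVZ} restores feasibility after independent rounding, at a cost in the ratio.

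Constant additive error is familiar for linear objectives, from the Beck--Fiala theorem~\cite{BF} and bounded degree spanning trees~\cite{SL}. Dependent rounding~\cite{GKPS} adds negative correlation among the edges at a vertex of a bipartite graph, and Bansal~\cite{Bansal} adds concentration for linear functions. These guarantees do not control an arbitrary submodular function of all the edges.

We borrow several tools. Our potential function is that of Filmus and Ward~\cite{FW}. Ganz Rozenman, Kulik, Schwartz and Singh~\cite{GKSS} attain $1-1/\ee$ over a matroid by a process of random swaps, and they also use preprocessing to bound the remaining marginal gains. The use of~\eqref{eq:sub} to bound a fractional optimum appears in~\cite{CCPV07}. Decomposing a Markov chain into cycles by erasing loops is classical~\cite{Kal}. Our coupling rests on Wilson's cycle popping~\cite{Wilson}, and Lemma~\ref{lem:escape} is an instance of the known comparison between a Markov chain and its symmetrization~\cite{GL}. Our contribution is the network of exchanges to which these tools are applied, and the charging of all interactions along its walks to the prices from a locally dominant matching.

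\section{Prices from a Locally Dominant Matching}\label{sec:prices}

We first build a set $N$ with degree bound ten at every vertex, ignoring $a$ and $b$. A vertex is \emph{saturated} once it has ten edges in $N$. An edge outside $N$ is \emph{available} if neither endpoint is saturated. Following~\cite{FPKPH}, an available edge is \emph{locally dominant} if its marginal gain is at least that of every available edge sharing an endpoint with it. Starting from $N=\emptyset$, add locally dominant edges one at a time until no edge is available. The Greedy algorithm is one way to do this.

The \emph{price} $p_v$ of a saturated vertex $v$ is the smallest of the gains that its ten edges had when they were added. All other vertices have price zero. Put $P=\sum_vp_v$.

For each class, the endpoint that was saturated first is the \emph{owner} of its edges, and the other endpoint is their \emph{sender}. If neither endpoint was saturated, or both were saturated in the same step, choose one owner for the class arbitrarily. Let $p(e)$ be the price of the owner of $e$, and let $p(A)=\sum_{e\in A}p(e)$. The residual objective
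\[
h(A)=f(N\cup A)-f(N),\qquad A\subseteq E,
\]
is normalized, monotone and submodular.

\begin{lemma}\label{lem:prices}
We have $f(N)\ge5P$, and $h(\{e\})\le p(e)$ for every $e\in E$.
\end{lemma}

\begin{proof}
The gains of the edges of $N$ sum to $f(N)$. Those at a vertex $v$ sum to at least $10p_v$, and each edge has two endpoints. Hence $10P\le2f(N)$.

If $e\in N$, then $h(\{e\})=0$. Otherwise some endpoint of $e$ is saturated, so its owner $u$ is saturated. The edge $e$ was available just before each of the ten edges at $u$ was added. By local dominance and submodularity, each of those edges had gain at least $f(e\mid N)=h(\{e\})$.
\end{proof}

\section{Rounding Along Alternating Walks}\label{sec:round}

Fix the owners and a rational vector $x\in[0,1]^E$. For $R\subseteq E$ define
\[
W(R,x)=h(R)+\sum_{e\in E}x_e\,h(e\mid R).
\]
By~\eqref{eq:sub}, $W(R,x)\ge\E h(Y)$ for every $R$ and every random set $Y$ with marginals $x$. The rounding algorithm returns a solution $M$ together with a set $R$ for which this upper bound is comparable to $h(M)$.

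\begin{theorem}\label{thm:round}
Algorithm~\ref{alg:round} runs in expected polynomial time and makes no value queries. Its output $(M,R)$ always satisfies $|\deg_M(v)-x(\delta(v))|<5$ for all $v$, and
\[
\E h(M)\ge\lambda\,\E W(R,x)-1.83P.
\]
\end{theorem}

\subsection{Balanced Sets and the Exchange Network}

Partition $\delta(v)$ into the set $O_v$ of edges owned by $v$ and the set $S_v$ of edges sent by $v$. Given $M\subseteq E$, the \emph{deficit} of an edge set $A$ is $\sigma(A)=x(A)-|M\cap A|$.

\begin{definition}[Balanced set]
The set $M$ is balanced if $|\sigma(O_v)|<1$ and $|\sigma(S_v)|<4$ for every vertex $v$, and $|\sigma(J)|<1$ for every class $J$.
\end{definition}

A balanced set has degree error less than five, and one can be found in polynomial time. Indeed, the sets $O_v$ together with the classes form a laminar family, and the sets $S_v$ form another. The incidence matrix of the union of two laminar families is totally unimodular~\cite[Chapter~41]{Schrijver}. Hence there is a $0/1$ vector whose sum on each of these sets $A$ lies between $\lfloor x(A)\rfloor$ and $\lceil x(A)\rceil$, and linear programming finds it.

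Let $M$ be balanced. We wish to insert each $e\notin M$ at rate $y_e=x_e$, and to delete each $e\in M$ at rate $y_e=1-x_e$. In a class $J$ we have $y(J\setminus M)-y(J\cap M)=\sigma(J)$. Split $y=y'+y''$ as follows. On whichever of $J\setminus M$ and $J\cap M$ has the larger total rate, let $y'$ be proportional to $y$ with total $|\sigma(J)|$. On the rest of $J$ let $y'=0$. Then $y''\ge0$ and $y''(J\setminus M)=y''(J\cap M)$. In a simple graph $y''=0$.

The \emph{exchange network} $D(M)$ has a root $r$, an \emph{owner node} $o_v$ and a \emph{sender node} $s_v$ for each vertex $v$, and a node $z_J$ for each class $J$. Each arc $\alpha$ carries a flow $\varphi(\alpha)$.
\begin{enumerate}
\item \emph{Main arcs.} Let $e$ have owner $u$ and sender $v$. If $e\notin M$, there is an arc $s_v\to o_u$ that inserts $e$. If $e\in M$, there is an arc $o_u\to s_v$ that deletes $e$. Its flow is $y'_e$.
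\item \emph{Side arcs.} Let $e\in J$. If $e\notin M$, there is an arc $z_J\to r$ that inserts $e$. If $e\in M$, there is an arc $r\to z_J$ that deletes $e$. Its flow is $y''_e$.
\item \emph{Deficit arcs.} There is an arc of flow $|\sigma(O_v)|$, directed $o_v\to r$ if $\sigma(O_v)>0$ and $r\to o_v$ otherwise. There is an arc of flow $|\sigma(S_v)|$, directed $r\to s_v$ if $\sigma(S_v)>0$ and $s_v\to r$ otherwise.
\item \emph{Slack arcs.} If $|\sigma(S_v)|<3$, there are arcs $r\to s_v$ and $s_v\to r$, each of flow $3/2$.
\end{enumerate}
Discard the arcs of flow zero, and then the isolated nodes.

The main arcs carry net flow $\sigma(S_v)$ out of $s_v$ and net flow $\sigma(O_v)$ into $o_v$, and the deficit arcs cancel these amounts. Flow is also conserved at each $z_J$, and therefore at $r$. Thus $\varphi$ is a circulation. Let $d(z)$ be the common value of the inflow and the outflow of a node $z$. The construction has three further properties.
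\begin{itemize}
\item[(N1)] The arcs between a given owner node and a given sender node all come from one class, have the same direction, and carry total flow at most one.
\item[(N2)] The arcs between a sender node and $r$, in both directions together, carry flow at least three.
\item[(N3)] The total flow on all arcs is at most $\Lambda=m+8n$.
\end{itemize}
By (N2), every node is connected to $r$ when directions are ignored. Since $\varphi$ is a circulation that is positive on every arc, $D(M)$ is strongly connected.

To \emph{apply} a simple directed cycle of $D(M)$ is to perform the insertions and deletions of its arcs.

\begin{lemma}\label{lem:balanced}
Applying a simple directed cycle of $D(M)$ to a balanced set $M$ gives a balanced set.
\end{lemma}

\begin{proof}
A cycle through $z_J$ has the form $r\to z_J\to r$. It exchanges two parallel edges and changes none of the relevant deficits.

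Consider any other cycle. By (N1) it uses at most one main arc of a class $J$. That arc inserts an edge if $\sigma(J)>0$ and deletes one if $\sigma(J)<0$, so $|\sigma(J)|$ stays below one.

The deficit of $O_v$ or $S_v$ can change only if its node lies on the cycle. If both arcs of the cycle at that node are main arcs, one inserts and the other deletes. If neither is a main arc, nothing changes. In the remaining case the node has one main arc and one arc to or from $r$. If the latter is a deficit arc, its direction ensures that a positive deficit decreases by one, or that a negative deficit increases by one. If it is a slack arc, then $|\sigma(S_v)|<3$ before the change, and so $|\sigma(S_v)|<4$ after it. In every case the required bound is preserved.
\end{proof}

\subsection{A Common Bound for All Walks}

The \emph{forward walk} leaves a node $z$ by the outgoing arc $\alpha$ with probability $\varphi(\alpha)/d(z)$. The \emph{backward walk} traverses the incoming arc $\alpha$ in reverse with probability $\varphi(\alpha)/d(z)$. Both walks stop at $r$, and a walk started at $r$ is empty.

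\begin{lemma}\label{lem:escape}
A forward or backward walk started at an owner node $o$ reaches $r$ before returning to $o$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Consider the forward walk, and let $q$ be this probability. Let $\psi(z)$ be the probability that the walk from $z$ hits $o$ before $r$, with $\psi(o)=1$ and $\psi(r)=0$. Write $\alpha^-$ and $\alpha^+$ for the tail and the head of an arc. The sum of $\varphi(\alpha)(\psi(\alpha^-)-\psi(\alpha^+))$ over the arcs leaving $z$ is zero for $z\notin\{o,r\}$, and equals $d(o)q$ for $z=o$. Hence
\[
d(o)q=\sum_\alpha\varphi(\alpha)\,\psi(\alpha^-)\bigl(\psi(\alpha^-)-\psi(\alpha^+)\bigr)
=\frac12\sum_\alpha\varphi(\alpha)\bigl(\psi(\alpha^-)-\psi(\alpha^+)\bigr)^2 .
\]
The second equality holds because a circulation satisfies $\sum_\alpha\varphi(\alpha)\psi(\alpha^-)^2=\sum_\alpha\varphi(\alpha)\psi(\alpha^+)^2$.

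Let $c_z$ be the total flow on the arcs between $o$ and $z$. Then $c_r+\sum_sc_s=2d(o)$, where $s$ ranges over the sender nodes. In the sum of squares keep only the arcs at $o$ and the arcs between sender nodes and $r$. Using (N2), minimizing over $\psi(s)$, and then using $c_s\le1$ from (N1), we obtain
\[
2d(o)q\ge c_r+\sum_s\bigl(c_s(1-\psi(s))^2+3\psi(s)^2\bigr)
\ge c_r+\sum_s\frac{3c_s}{3+c_s}\ge\frac34\cdot2d(o).
\]
Reversing every arc preserves the circulation, (N1) and (N2). So the same proof applies to the backward walk.
\end{proof}

It follows that a walk from any start visits a given owner node at most $4/3$ times in expectation. A walk from $z_J$ has one arc, and any other walk alternates between owner and sender nodes until it reaches $r$. Thus every walk has expected length $O(n)$.

We need more than a bound for each start. We need one random set, with a distribution that does not depend on the start, that contains the walk. We obtain it from \emph{Wilson's procedure}. Fix an ordering of the nodes and begin with the tree $\{r\}$. From each node in turn, run the walk until it hits the current tree, and add its loop erasure to the tree. We use the following fact.

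\begin{quote}
\emph{The distribution of the multiset of all arcs traversed by Wilson's procedure, including the erased arcs, does not depend on the ordering.}
\end{quote}
This is the cycle popping lemma of~\cite{Wilson}; see also~\cite[Lemma~4.2]{LP}. It holds for every finite Markov chain in which the root is reachable from all states. In that lemma the successive exits from each node are drawn in advance and kept in a stack. Every ordering pops the same cycles from the stacks and leaves the same tree on top, and the traversed arcs are exactly the arcs of those cycles and that tree.

Run Wilson's procedure with forward walks, and let $Z^-\subseteq M$ be the set of edges deleted by the traversed arcs. Independently, run it with backward walks, and let $Z^+\subseteq E\setminus M$ be the set of edges inserted by the traversed arcs.

\begin{lemma}\label{lem:common}
Let $z$ be any node of $D(M)$.
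\begin{enumerate}
\item[(i)] The forward walk from $z$ can be coupled with $Z^-$ so that every edge it deletes lies in $Z^-$.
\item[(ii)] The backward walk from $z$ can be coupled with $Z^+$ so that every edge it inserts lies in $Z^+$.
\item[(iii)] $\E p(Z^-)\le\frac43P$ and $\E p(Z^+)\le\frac43P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii), put $z$ first in the ordering. The first walk of the procedure is then the complete walk from $z$ to $r$.

For (iii), note that no forward walk leaves $r$. So every traversed arc that deletes an edge $e$ is a main arc, and it leaves the owner node of the owner of $e$. To count the traversed arcs leaving $o_u$, put $o_u$ first in the ordering. The first walk leaves $o_u$ at most $4/3$ times in expectation, by Lemma~\ref{lem:escape}. Afterwards $o_u$ belongs to the tree and is never left again. Multiplying by $p_u$ and summing over $u$ bounds $\E p(Z^-)$.

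Likewise, every inserting arc traversed by a backward walk is a main arc, and it is traversed starting from its owner node. The same argument bounds $\E p(Z^+)$.
\end{proof}

\subsection{The Rounding Algorithm}

An \emph{excursion} is a directed walk $\omega=(\alpha_1,\dots,\alpha_L)$ from $r$ to $r$ that does not visit $r$ in between. Traverse $\omega$ and remove each cycle as soon as it closes. This partitions the positions $1,\dots,L$ into simple directed cycles, which we call the \emph{cycles of $\omega$}. For $A\subseteq E$ and $t\in[0,1]$, let $A(t)$ be the random subset that keeps each edge of $A$ independently with probability $t$.

\begin{algorithm}[ht]
\caption{\textsc{Round}$(x)$}\label{alg:round}
\begin{algorithmic}[1]
\State $M\gets$ a balanced set; $T\gets200m\Lambda$
\State Choose $j$ uniformly from $\{0,\dots,T-1\}$
\For{$j$ steps}
\State Mark one arc $\alpha$ of $D(M)$, chosen with probability $\varphi(\alpha)/\Lambda$
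\Statex \hspace{3em}(with the remaining probability, do nothing in this step)
\State Run independently a backward walk from the tail of $\alpha$ and a forward walk from its head
\State Join the two walks and $\alpha$ into an excursion $\omega$
\State $C\gets$ the cycle of $\omega$ that contains the marked position
\State With probability $1/|C|$, apply $C$ to $M$
\EndFor
\State Sample $Z^+$ in $D(M)$, and sample $t\in[0,1]$ with density $\ee^{t-1}/\lambda$
\State \Return $M$ and $R=(M\cup Z^+)(t)$
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:balanced}, the set $M$ is balanced throughout. Each step, and the sampling of $Z^+$, takes expected polynomial time. It remains to prove the inequality in Theorem~\ref{thm:round}.

\subsection{Value of the Rounded Solution}

We use the potential of Filmus and Ward~\cite{FW} and its marginal gains:
\[
g(A)=\int_0^1\frac{\ee^{t-1}}{t}\,\E h(A(t))\,dt,\qquad
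\gamma_e(A)=\int_0^1\ee^{t-1}\,\E h(e\mid A(t))\,dt .
\]
The algorithm never evaluates these quantities. If $e\notin A$, then $g(A+e)-g(A)=\gamma_e(A)$. For every $e$, the function $\gamma_e(A)$ is nonincreasing in $A$. Lemma~\ref{lem:prices} gives $0\le\gamma_e(A)\le\lambda p(e)$, and so $0\le g\le mP$.

The derivative of $\E h(A(t))$ in $t$ is $\sum_{e\in A}\E h(e\mid(A-e)(t))$. Integration by parts therefore gives
\begin{equation}\label{eq:fw}
\sum_{e\in A}\gamma_e(A-e)=h(A)-\int_0^1\ee^{t-1}\,\E h(A(t))\,dt .
\end{equation}

In the next two lemmas, $M$ is a fixed balanced set and $M'$ is the result of one step from $M$. We put $M^+=M\cup Z^+$ and $M^-=M\setminus Z^-$.

\begin{lemma}\label{lem:step}
\[
\Lambda\,\E\bigl[g(M')-g(M)\bigr]\ge\sum_{e\notin M}x_e\,\E\gamma_e(M^+)-\sum_{e\in M}(1-x_e)\,\E\gamma_e(M^--e).
\]
\end{lemma}

\begin{proof}
For an excursion $\omega=(\alpha_1,\dots,\alpha_L)$, define
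\[
\mu(\omega)=\prod_{k=1}^L\varphi(\alpha_k)\Big/\prod_{k=1}^{L-1}d(\alpha_k^+).
\]
The step produces $\omega$ with marked position $i$ with probability $\mu(\omega)/\Lambda$, which does not depend on $i$. Let $\Delta(C)$ be the change in $g$ when the cycle $C$ is applied to $M$. A cycle $C$ of $\omega$ has $|C|$ positions and is accepted with probability $1/|C|$. Hence
\begin{equation}\label{eq:cycles}
\Lambda\,\E\bigl[g(M')-g(M)\bigr]=\sum_\omega\mu(\omega)\sum_{C\text{ a cycle of }\omega}\Delta(C).
\end{equation}
All sums in this proof converge absolutely, since their terms are bounded and $\sum_{\omega,i}\mu(\omega)\le\Lambda$.

Let $I_i$ be the set of edges inserted by $\alpha_1,\dots,\alpha_{i-1}$, and let $B_i$ be the set of edges deleted by $\alpha_{i+1},\dots,\alpha_L$. Define
\[
c(\omega,i)=\begin{cases}
\gamma_e(M\cup I_i)&\text{if $\alpha_i$ inserts $e$},\\
-\gamma_e((M\setminus B_i)-e)&\text{if $\alpha_i$ deletes $e$},\\
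0&\text{otherwise.}
\end{cases}
\]
We claim that $\Delta(C)\ge\sum_{i\in C}c(\omega,i)$. To see this, first perform the deletions of $C$ in decreasing order of position. Just after $e$ is deleted at position $i$, the current set contains $(M\setminus B_i)-e$. So this deletion lowers $g$ by at most $\gamma_e((M\setminus B_i)-e)$. Then perform the insertions in increasing order of position. Just before $e$ is inserted at position $i$, the current set is contained in $M\cup I_i$. So this insertion raises $g$ by at least $\gamma_e(M\cup I_i)$. This proves the claim.

Consequently the right side of~\eqref{eq:cycles} is at least
\[
\sum_{\omega,i}\mu(\omega)\,c(\omega,i)=\sum_\alpha\varphi(\alpha)\,\E\bigl[c(\omega,i)\bigm|\text{the marked arc is }\alpha\bigr],
\]
where $i$ on the right is the marked position. Given the marked arc $\alpha$, the set $I_i$ comes from a backward walk from its tail, and $B_i$ comes from a forward walk from its head. By Lemma~\ref{lem:common}(i) and (ii), the conditional expectation is at least $\E\gamma_e(M^+)$ if $\alpha$ inserts $e$, and at least $-\E\gamma_e(M^--e)$ if $\alpha$ deletes $e$. The arcs belonging to $e$ have total flow $y_e$, which is $x_e$ for $e\notin M$ and $1-x_e$ for $e\in M$.
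\end{proof}

All the gains in Lemma~\ref{lem:step} are measured against the same set $M^+$, and all the losses against the same set $M^-$. This allows us to sum them.

\begin{lemma}\label{lem:drift}
Let $R$ be sampled from $M$ as in the last two lines of Algorithm~\ref{alg:round}. Then
\[
\Lambda\,\E\bigl[g(M')-g(M)\bigr]\ge\lambda\,\E W(R,x)-h(M)-\tfrac43(1+1/\ee)P .
\]
\end{lemma}

\begin{proof}
Since $\gamma_e(M^--e)\ge\gamma_e(M^+)$, the right side of Lemma~\ref{lem:step} is at least the expectation of
\[
X=\sum_{e\in E}x_e\,\gamma_e(M^+)-\sum_{e\in M}\gamma_e(M^--e).
\]
Fix $Z^+$ and $Z^-$. In the second sum, apply~\eqref{eq:fw} to the edges of $M^-$ and the bound $\gamma_e\le\lambda p(e)$ to the edges of $Z^-$. As $h(M^-)\le h(M)$, this gives
\[
\sum_{e\in M}\gamma_e(M^--e)\le h(M)-\int_0^1\ee^{t-1}\,\E h(M^-(t))\,dt+\lambda\,p(Z^-).
\]
Each edge $e$ of $M^+\setminus M^-=Z^-\cup Z^+$ belongs to $M^+(t)$ with probability $t$, and contributes at most $p(e)$ to its value. Hence
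\[
\E h(M^-(t))\ge\E h(M^+(t))-t\,\bigl(p(Z^-)+p(Z^+)\bigr).
\]
Now $\int_0^1t\,\ee^{t-1}dt=1/\ee$ and $\lambda+1/\ee=1$. Combining these facts with the definition of $\gamma_e(M^+)$ yields
\[
X\ge\int_0^1\ee^{t-1}\,\E W(M^+(t),x)\,dt-h(M)-p(Z^-)-\frac1\ee\,p(Z^+).
\]
Take expectations over $Z^+$ and $Z^-$. The integral becomes $\lambda\,\E W(R,x)$, and Lemma~\ref{lem:common}(iii) bounds the last two terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $M_0,\dots,M_T$ be the states of the chain when it is run for $T$ steps. The output is $M_j$ for a uniformly random $j<T$. Apply Lemma~\ref{lem:drift} to $M_j$, take expectations, and average over $j$. The left side telescopes to
\[
\frac{\Lambda}{T}\,\E\bigl[g(M_T)-g(M_0)\bigr]\le\frac{\Lambda mP}{T}=0.005P.
\]
Since $\frac43(1+1/\ee)<1.824$, the theorem follows.
\end{proof}

\section{The Approximation Algorithm}\label{sec:alg}

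If we knew the marginals $x^*$ of an optimal solution, we could apply Theorem~\ref{thm:round} to them. We do not know them, but each call to \textsc{Round} supplies an affine function $W(R,\cdot)$ that is large at $x^*$. We therefore choose the successive inputs by online linear optimization.

We use the regret bound for following the regularized leader~\cite[Theorem~2.11]{SS}. Let $Q$ be a compact convex set and let $\eta>0$. Let $w^1,\dots,w^K$ be any vectors, and let $x^k$ be the Euclidean projection of $\eta\sum_{i<k}w^i$ onto $Q$. Then every $x^*\in Q$ satisfies
\begin{equation}\label{eq:regret}
\sum_{k=1}^K\langle w^k,x^*-x^k\rangle\le\frac{\|x^*\|^2}{2\eta}+\eta\sum_{k=1}^K\|w^k\|^2 .
\end{equation}
The projection onto a polytope given by rational inequalities can be computed exactly in polynomial time~\cite{KTK}.

\begin{algorithm}[ht]
\caption{\textsc{Price and Round}$(G,f,Q)$}\label{alg:main}
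\begin{algorithmic}[1]
\State Compute $N$, the owners and the prices as in Section~\ref{sec:prices}
\State $K\gets20000\,m^2$; \ $\eta\gets1/(200mP)$, or $\eta\gets1$ if $P=0$
\For{$k=1,\dots,K$}
\State $x^k\gets$ the projection of $\eta\sum_{i<k}w^i$ onto $Q$
\State $(M^k,R^k)\gets\textsc{Round}(x^k)$
\State $w^k_e\gets h(e\mid R^k)$ for every $e\in E$
\EndFor
\State \Return $A=N\cup M^k$ and $x=x^k$, for a $k$ that maximizes $f(N\cup M^k)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $G$ and $f$ be as in Theorem~\ref{thm:main}, and let $Q\subseteq[0,1]^E$ be a nonempty polytope given by rational inequalities. Algorithm~\ref{alg:main} runs in expected polynomial time. It returns $x\in Q$ and $A\subseteq E$ such that $\E f(A)\ge\lambda\,\OPT(Q)$ and, on every run,
\[
x(\delta(v))-5<\deg_A(v)<x(\delta(v))+15\qquad\text{for all }v\in V.
\]
\end{theorem}

\begin{proof}
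The running time and the degree bounds follow from Theorem~\ref{thm:round} and $\deg_N(v)\le10$. If $P=0$, then $h$ is identically zero by Lemma~\ref{lem:prices}. In that case $f(N)=f(E)$, and we are done. Assume $P>0$.

Let $Y$ be a random set that attains $\OPT(Q)$, and let $x^*\in Q$ be its vector of marginals. By~\eqref{eq:sub} and monotonicity, every $R\subseteq E$ satisfies
\[
W(R,x^*)\ge\E h(Y)\ge\OPT(Q)-f(N).
\]
We have $\|x^*\|^2\le m$, and $\|w^k\|^2\le mP^2$ by Lemma~\ref{lem:prices}. The right side of~\eqref{eq:regret} is therefore at most $200m^2P=0.01KP$. Since $\langle w^k,x^*-x^k\rangle=W(R^k,x^*)-W(R^k,x^k)$, on every run
\[
\frac1K\sum_{k=1}^KW(R^k,x^k)\ge\OPT(Q)-f(N)-0.01P .
\]
The vector $x^k$ is determined by the first $k-1$ iterations, so Theorem~\ref{thm:round} applies conditionally on them. Bounding the best of the $K$ solutions from below by their average, we obtain
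\begin{align*}
\E f(A)&\ge f(N)+\frac1K\sum_{k=1}^K\E h(M^k)\\
&\ge f(N)+\lambda\bigl(\OPT(Q)-f(N)-0.01P\bigr)-1.83P\\
&\ge\lambda\,\OPT(Q)+f(N)/\ee-1.837P .
\end{align*}
Finally, Lemma~\ref{lem:prices} gives $f(N)/\ee\ge5P/\ee>1.839P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:general} to $Q_{a,b}$. Then $\E f(A)\ge\lambda\,\OPT$. Each degree $\deg_A(v)$ is an integer strictly between $a(v)-5$ and $b(v)+15$.
\end{proof}

When $Q$ is a single point $x$, Theorem~\ref{thm:general} is a submodular counterpart of the Beck--Fiala theorem for graphs. Any $x\in[0,1]^E$ with rational entries can be rounded with constant error in every degree, while retaining in expectation a $1-1/\ee$ fraction of the value of the best distribution with marginals $x$.

\end{document}
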